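# Inference in Causal Latent Factor Models When Only One Model Is Correct

Claude

*Autonomous unpublished manuscript*

**Abstract.** With observed confounders, doubly robust estimators support root-$N$ inference when either the outcome model or the assignment model is correct. This article proves that the property survives when the confounders are unobserved, provided many outcomes are recorded for each of the $N$ units. We assume that, for each outcome, either the mean potential outcomes or the assignment probabilities are linear in a few latent factors. The other component is unrestricted, and the analyst does not know which model holds. We construct an estimator that is asymptotically Gaussian at the parametric rate, with valid confidence intervals, for all but a vanishing fraction of the outcomes. It needs no condition on factor strength or incoherence, and polylogarithmically many outcomes suffice. A lower bound shows that the exceptional outcomes cannot be eliminated.

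## 1. Introduction

This article asks whether double robustness, in its original sense, is possible under unobserved confounding. When confounders are observed, an analyst may write down one model for outcomes and another for treatment assignment. Inference can remain valid if one of the two is entirely wrong (Bang and Robins, 2005; Vermeulen and Vansteelandt, 2015; Tan, 2020). We study the same question when both models are latent factor models.

Consider a retailer that records discounts and purchases for $N$ customers in $M$ product categories. In some categories, demand depends on a few customer traits, while discounts come from an elaborate targeting system that the analyst cannot inspect. In others, discounts follow a simple rule, while demand has no simple structure. Neither the matrix of mean outcomes nor the matrix of assignment probabilities then has low rank. Still, each category is described well by one of the two models.

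Abadie, Agarwal, Dwivedi and Shah (2024) introduced doubly robust estimation for data of this kind, and we adopt their framework. Their estimator is consistent if either matrix is estimated consistently. Their Gaussian limit, however, requires both matrices to be estimated consistently, with errors whose product is $o_p(N^{-1/2})$. They verify this condition when both matrices have low rank, all factors are strong, a partition of the outcomes into independent blocks is known, and $\sqrt N/M\to0$. For inference, then, the second model is a second requirement. The doubly robust procedures of Feng (2020), Deaner, Hsiang and Zeleneev (2025), and Chen, Ma and Yu (2026) also restrict both processes.

Another literature relies on the outcome model. Its distributional results assume that the factors are strong enough to be recovered (Bai and Ng, 2021; Agarwal et al., 2023; Chernozhukov et al., 2023; Choi and Yuan, 2023). Armstrong, Weidner and Zeleneev (2022) allow weak factors and give bias-aware intervals for a common regression coefficient. Mehrotra et al. (2026) allow unknown assignment probabilities, with an error bound that grows with their variation within units. Double robustness to misspecification is available when a sufficient statistic for assignment is known (Arkhangelsky and Imbens, 2022). It is also available when designated proxies satisfy completeness conditions (Cui et al., 2024; see Imbens, Kallus and Mao, 2021, for the connection with factor models).

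We show that one correct factor model per outcome is enough. For all but a vanishing fraction of the outcomes, our estimator is centered and asymptotically Gaussian at rate $N^{-1/2}$. Where both models hold, it attains the variance of Abadie et al. (2024). Factors may be arbitrarily weak, the pattern of dependence across outcomes may be unknown, and $M$ may be a power of $\log N$. To our knowledge, this is the first such result even when every outcome is known to obey the outcome model, or every outcome the assignment model. We also prove that exceptions are unavoidable. For a prespecified outcome, no estimator has worst-case error of smaller order than $(NM)^{-1/4}$ when $M\ll N$.

Weak factors can bias an estimate by much more than $N^{-1/2}$ while remaining impossible to recover. We therefore do not try to recover them. We build a family of estimates, indexed by candidate factors, that is accurate *simultaneously* for all candidates that include the true factors of whichever model is correct. We then select a candidate whose estimates barely move when any further factors are added. In particular, they barely move when the true factors are added, so they must already be accurate.

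The selection rule adapts the pairwise comparisons of Goldenshluger and Lepski (2011). Cui and Tchetgen Tchetgen (2024) use a related criterion to select among doubly robust estimators. That superfluous factors can be harmless is a theme of Moon and Weidner (2015) and Fan and Liao (2022). Our main technical step is to prove this uniformly over all superfluous factors, with one model misspecified. The estimator uses exhaustive search, so the result establishes what is statistically possible and does not provide a practical algorithm.

**Terminology and notation.** Write $[n]=\{1,\dots,n\}$. The symbols $\odot$ and $\oslash$ denote entrywise product and ratio, and $\mathbf 1$ is an array of ones. The Frobenius, operator and nuclear norms are $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The map $\mathrm{Proj}_{J}$ projects onto an interval $J$. Scalar functions act on arrays entrywise. The letter $C$ denotes constants that depend only on the positivity bound $\lambda$ of Assumption 1. Throughout, $N\ge3$.

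## 2. Setup

For unit $i\in[N]$ and outcome $j\in[M]$, we observe a treatment $a_{i,j}\in\{0,1\}$ and
$$y_{i,j}=a_{i,j}y^{(1)}_{i,j}+(1-a_{i,j})y^{(0)}_{i,j},$$
where $y^{(0)}_{i,j}$ and $y^{(1)}_{i,j}$ are potential outcomes. The observed matrices are $A$ and $Y$.

### 2.1. Sources of stochastic variation

The data are generated by
$$y^{(a)}_{i,j}=\theta^{(a)}_{i,j}+\varepsilon^{(a)}_{i,j},\qquad a_{i,j}=p_{i,j}+\eta_{i,j}.$$
The noise terms have mean zero, and $\sigma^{(a)}_{i,j}$ is the standard deviation of $\varepsilon^{(a)}_{i,j}$. The matrices $\Theta^{(0)},\Theta^{(1)},P$ of means are fixed and unknown. Confounding arises because $P$ may be related to $(\Theta^{(0)},\Theta^{(1)})$ in any way.

### 2.2. Target causal estimand

The average treatment effect on outcome $j$ is
$$\mathrm{ATE}_j=\mu^{(1)}_j-\mu^{(0)}_j,\qquad \mu^{(a)}_j=\frac1N\sum_{i\in[N]}\theta^{(a)}_{i,j}.$$

## 3. Estimation

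The inputs are the positivity bound $\lambda$, an upper bound $r\ge1$ on the number of factors, and a batch size $L\le\min\{M,N^{1/4}\}$. Set
$$\kappa=r\log N,\qquad T=\lceil\lambda^{-1}\log N\rceil,\qquad K=T+5,\qquad \delta=\kappa^{1/4}L^{-1/8}.$$
We describe the estimator of $\mu^{(1)}$. The estimator of $\mu^{(0)}$ replaces $A$ by $\mathbf 1-A$ and uses the same batch and folds.

### 3.1. Key building blocks

**Batches.** To estimate the effect on a given outcome, join it with $L-1$ other outcomes drawn uniformly without replacement. Put this batch in uniformly random order and relabel it as $[L]$. The procedure below returns an estimate for each member of the batch, and we keep the one for the given outcome. All arrays in this section are $N\times L$.

**Folds.** Assign each entry $(i,j)$ independently and uniformly to one of the folds $\mathcal F_1,\dots,\mathcal F_K$. Let $\mathbf 1_f$ be the indicator matrix of $\mathcal F_f$. Given $f\in[K]$, write $f_1<\dots<f_{K-1}$ for the other fold indices.

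For $Q\subseteq[L]$, let $X[f,Q]$ be the matrix $X$ with all entries outside $\mathcal F_f\cap([N]\times Q)$ set to zero. Define
$$\|X\|_{f,Q}=\frac{\|X[f,Q]\|_{\rm F}}{\sqrt{NL}},\qquad \|X\|^{\rm op}_{f,Q}=\frac{\|X[f,Q]\|_{\rm op}}{\sqrt{NL}},\qquad \|X\|_\bullet=\frac{\|X\|_*}{\sqrt{NL}}.$$
The first two are increasing in $Q$, and the second is at most the first.

**Pilot estimates.** For a nondecreasing function $\psi$, put $\Psi(x)=\int_0^x\psi$. Given arrays $\omega\ge0$ and $\zeta$, let $\texttt{Pilot}(\psi,\omega,\zeta)=\psi(\widehat X)$, where $\widehat X$ minimizes
$$\frac1{NL}\sum_{i,j}\big\{\omega_{i,j}\Psi(x_{i,j})-\zeta_{i,j}x_{i,j}\big\}+L^{-1/4}\|X\|_\bullet\quad\text{subject to}\quad \|X\|_\bullet\le\lambda^{-2}L^{1/4}.\tag{1}$$
Among the minimizers, take the one of least Frobenius norm. With $\psi_1(x)=1/\mathrm{Proj}_{[\lambda,1]}(-x)$ and $\psi_2=\mathrm{Proj}_{[-1,1]}$, define
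$$\gamma^f=\texttt{Pilot}(\psi_1,\ \mathbf 1_{f_1}\odot A,\ \mathbf 1_{f_1}),\qquad m^f=\texttt{Pilot}(\psi_2,\ \omega^f,\ \omega^f\odot Y),$$
where $\omega^f=\mathbf 1_{f_2}\odot A\odot\gamma^f\odot\gamma^f$. For $(i,j)\in\mathcal F_f$, set $\gamma_{i,j}=\gamma^f_{i,j}$ and $m_{i,j}=m^f_{i,j}$.

The pilots target $1/p_{i,j}$ and $\theta^{(1)}_{i,j}$. They are matrix versions of calibrated estimators (Tan, 2020). A pilot whose model is correct converges, slowly, in mean square. A pilot whose model is wrong still leaves a weighted residual with small operator norm, as in the weak regularity lemma of Frieze and Kannan (1999). Armstrong et al. (2022) also control bias through the operator norm of their weights.

**Row regressions.** For a subspace $\mathcal W\subseteq\mathbb R^L$, a set $I\subseteq[L]$ and a vector $z$, let
$$\texttt{Fit}(\mathcal W,I,z)=\arg\min_{w\in\mathcal W}\ \sum_{k\in I}(z_k-w_k)^2+N^{-2}\|w\|_2^2.$$

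### 3.2. Estimates for a pair of candidates

A *candidate* is a pair $v=(\mathcal V,S)$. Here $S\subseteq[L]$, and $\mathcal V\subseteq\mathbb R^L$ is spanned by $r$ vectors with coordinates in $N^{-2}\mathbb Z\cap[-1,1]$. The subspace is a guess at the outcome-level factors. The set is a guess at which outcomes obey the outcome model.

Given candidates $v=(\mathcal V,S)$ and $v'=(\mathcal V',S')$, put $\mathcal W=\mathcal V+\mathcal V'$. Split $[L]$ into the four *groups* $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $[L]\setminus(S\cup S')$. For each group $Q$ and fold $f$, compute the following on $\mathcal F_f\cap([N]\times Q)$, writing $I_{i,e}=\{k\in Q:(i,k)\in\mathcal F_e\}$.

1. Fit the outcomes once, and the treatments once for each $t=0,\dots,T$:
$$\widetilde h_{i,j}=\mathrm{Proj}_{[-2,2]}\,\texttt{Fit}\big(\mathcal W,\{k\in I_{i,f_3}:a_{i,k}=1\},Y_{i,\cdot}\big)_j,$$
$$\widehat p^{[t]}_{i,j}=\mathrm{Proj}_{[\lambda/2,1]}\,\texttt{Fit}\big(\mathcal W,I_{i,f_{4+t}},A_{i,\cdot}\big)_j.$$

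2. Form inverse probability weights:
$$g_{i,j}=\sum_{n=0}^T\prod_{t=1}^n\big(1-\widehat p^{[t]}_{i,j}\big),\qquad \widetilde q_{i,j}=\gamma_{i,j}+\big(1-\gamma_{i,j}\widehat p^{[0]}_{i,j}\big)g_{i,j}.$$

3. Set $h=\widetilde h$ if $\|\widetilde h-m\|_{f,Q}\le\delta$, and $h=m$ otherwise. Set $q=\widetilde q$ if $\|\widetilde q-\gamma\|_{f,Q}\le\delta$, and $q=\gamma$ otherwise.

This defines $h$ and $q$ at every entry. Let $\widehat\mu(v,v')\in\mathbb R^L$ have coordinates
$$\widehat\mu_j(v,v')=\frac1N\sum_{i\in[N]}\big\{h_{i,j}+a_{i,j}q_{i,j}(y_{i,j}-h_{i,j})\big\}.\tag{2}$$
By construction, $\widehat\mu(v,v')=\widehat\mu(v',v)$.

Step 2 substitutes independent estimates into the series $1/p=\sum_n(1-p)^n$. This is a standard way to estimate a reciprocal almost without bias (see Lyne et al., 2015). Step 3 prevents a misspecified fit from changing the leading term of the estimator.

### 3.3. Stable doubly robust (SDR) estimator

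On $\mathbb R^L$, define the metric
$$\mathrm{dist}(x,x')=\frac1L\sum_{j\in[L]}\min\big\{1,\sqrt N\,|x_j-x'_j|\big\}.$$
Select the candidate that is least affected by enlargement, breaking ties by a fixed rule:
$$\widehat v\in\arg\min_v\ \max_{v'}\ \mathrm{dist}\big(\widehat\mu(v,v),\widehat\mu(v,v')\big).\tag{3}$$
Set $\widehat\mu^{(1)}=\widehat\mu(\widehat v,\widehat v)$ and obtain $\widehat\mu^{(0)}$ in the same way. The SDR estimator is $\widehat{\mathrm{ATE}}_j=\widehat\mu^{(1)}_j-\widehat\mu^{(0)}_j$.

The variance estimator uses only the pilots of the two arms. Let $\varphi_{i,j}=\varphi^{(1)}_{i,j}-\varphi^{(0)}_{i,j}$, where
$$\varphi^{(1)}_{i,j}=a_{i,j}\gamma^{(1)}_{i,j}\big(y_{i,j}-m^{(1)}_{i,j}\big),\qquad \varphi^{(0)}_{i,j}=(1-a_{i,j})\gamma^{(0)}_{i,j}\big(y_{i,j}-m^{(0)}_{i,j}\big).$$
With $z_{1-\alpha/2}$ the standard Gaussian quantile, define
$$\widehat\sigma_j^2=\frac1N\sum_{i\in[N]}\varphi_{i,j}^2,\qquad \mathrm{CI}_j=\Big[\widehat{\mathrm{ATE}}_j\pm z_{1-\alpha/2}\,\widehat\sigma_j/\sqrt N\Big].$$

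## 4. Main Results

### 4.1. Assumptions

**Assumption 1 (Positivity and bounded outcomes).** *For some $\lambda\in(0,1/2]$ and all $i,j,a$, we have $\lambda\le p_{i,j}\le1-\lambda$ and $|y^{(a)}_{i,j}|\le1$.*

**Assumption 2 (Noise with unknown sparse dependence).**

*(a) For all $i$ and $j$, $(\varepsilon^{(0)}_{i,j},\varepsilon^{(1)}_{i,j})$ is independent of $\eta_{i,j}$.*

*(b) There is a graph on $[M]$ of maximum degree at most $D$ such that, for every set $\mathcal B$ of pairwise nonadjacent outcomes, the triples $(\varepsilon^{(0)}_{i,j},\varepsilon^{(1)}_{i,j},\eta_{i,j})$ with $i\in[N]$ and $j\in\mathcal B$ are mutually independent.*

The estimator does not use the graph. For example, outcomes may form unknown clusters of size $D+1$ that share a treatment. Independent entries correspond to $D=0$.

**Assumption 3 (One correct model per outcome).** *There is a subspace $\mathcal U\subseteq\mathbb R^N$ of dimension at most $r$, containing the constant vectors, such that each $j\in[M]$ satisfies at least one of the following.*

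*(O) Both $\Theta^{(0)}_{\cdot,j}$ and $\Theta^{(1)}_{\cdot,j}$ are within $1/N$ of $\mathcal U$ in the maximum norm.*

*(A) $P_{\cdot,j}$ is within $1/N$ of $\mathcal U$ in the maximum norm.*

A basis of $\mathcal U$ plays the role of a matrix of covariates. If it were observed, Assumption 3 would be the classical requirement that either the outcome regression or the propensity score be correctly specified. Under (O), the propensities of outcome $j$ are restricted only by Assumption 1. Under (A), the same is true of its mean potential outcomes. Nothing is assumed about singular values or singular vectors.

### 4.2. Non-asymptotic guarantees

Let $\mathbb E_\circ$ and $\mathrm{Var}_\circ$ denote mean and variance over the noise of a single entry, with the pilots held fixed. Define
$$\xi^{(a)}_j=\frac1N\sum_{i}\big(\varphi^{(a)}_{i,j}-\mathbb E_\circ\varphi^{(a)}_{i,j}\big),\qquad Z_j=\sqrt N\big(\xi^{(1)}_j-\xi^{(0)}_j\big),\qquad \widetilde\sigma_j^2=\frac1N\sum_i\mathrm{Var}_\circ(\varphi_{i,j}).$$
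For $j\in[M]$, these quantities are computed from the batch drawn for $j$. Probabilities include the randomization of the estimator.

**Theorem 1 (Finite Sample Guarantees for SDR).** *Under Assumptions 1 to 3,*
$$\frac1M\sum_{j\in[M]}\mathbb E\min\Big\{1,\ \big|\sqrt N\big(\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j\big)-Z_j\big|\Big\}\le C\left(\frac{(r\log N)^3}{L^{1/8}}+\frac{DL^2}{M}\right).\tag{4}$$

The proof is in Appendix B. The error in (4) has already been multiplied by $\sqrt N$, yet the bound depends on $N$ only through a logarithm. It contains no product of matrix completion errors. The theorem rests on the following result, proved in Appendix C.

**Proposition 1 (Superfluous factors are uniformly harmless).** *Suppose Assumptions 1 to 3 hold. Fix an arm $a$ and a batch of pairwise nonadjacent outcomes. There is a nonrandom candidate $v^*$ such that, with probability at least $1-4/N$,*
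$$\max_v\ \mathrm{dist}\big(\widehat\mu(v^*,v),\ \mu^{(a)}+\xi^{(a)}\big)\le C\kappa^3L^{-1/8}.$$

### 4.3. Asymptotic guarantees

**Theorem 2 (Asymptotic Normality for SDR).** *Consider any sequence of models that satisfy Assumptions 1 to 3, with $N\to\infty$, $\lambda$ fixed, and*

*(C1) $(r\log N)^{24}/L\to0$ and $DL^2/M\to0$;*

*(C2) all $\sigma^{(a)}_{i,j}$ are at least a fixed $\underline\sigma>0$.*

*There are nonrandom sets $\mathcal J_N\subseteq[M]$ with $|\mathcal J_N|/M\to1$ such that the following hold along every sequence $j=j_N\in\mathcal J_N$.*

*(a) $\sqrt N\big(\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j\big)/\widetilde\sigma_j\xrightarrow{d}\mathcal N(0,1)$, and $\underline\sigma\le\widetilde\sigma_j\le C$.*

*(b) $\liminf\mathbb P(\mathrm{ATE}_j\in\mathrm{CI}_j)\ge1-\alpha$.*

*(c) If $j$ satisfies (O), then $\widehat\sigma_j^2-\widetilde\sigma_j^2\xrightarrow{p}0$, and the coverage tends to $1-\alpha$.*

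*(d) If $j$ satisfies both (O) and (A), then $\widetilde\sigma_j^2-\overline\sigma_j^2\xrightarrow{p}0$, where*
$$\overline\sigma_j^2=\frac1N\sum_{i\in[N]}\left\{\frac{(\sigma^{(1)}_{i,j})^2}{p_{i,j}}+\frac{(\sigma^{(0)}_{i,j})^2}{1-p_{i,j}}\right\}.$$

The proof is in Appendix D. For fixed $r$ and independent entries, (C1) can be met whenever $M/(\log N)^{24}\to\infty$. We have not optimized the exponent.

The variance in (d) is the one in Theorem 2 of Abadie et al. (2024). Relative to their estimator, protection against misspecification therefore has no first-order cost on these outcomes. Under (A) alone, the interval may be conservative, because $\widehat\sigma_j^2$ includes unexplained heterogeneity in treatment effects. Neyman's variance estimator for randomized experiments has the same feature.

When outcomes are exchangeable, as when their factors are independent draws from a population, the guarantee applies to each of them.

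**Corollary 1 (Exchangeable outcomes).** *Suppose $(\Theta^{(0)},\Theta^{(1)},P)$ is random and the conditions of Theorem 2 hold conditionally on it. Suppose also that the columns $(\Theta^{(0)}_{\cdot,j},\Theta^{(1)}_{\cdot,j},P_{\cdot,j},A_{\cdot,j},Y_{\cdot,j})$ are exchangeable across $j$. Then, unconditionally, $\liminf\mathbb P(\mathrm{ATE}_j\in\mathrm{CI}_j)\ge1-\alpha$ for every $j$.*

### 4.4. Application to nonlinear factor models

Because $r$ may grow and factors may be weak, the correct model need not be linear.

**Corollary 2 (Analytic factor models).** *Fix $k$ and let $u_1,\dots,u_N\in[-1,1]^k$ be unobserved. Suppose that, for each $j$, either $\theta^{(a)}_{i,j}=F^{(a)}_j(u_i)$ for all $i$ and $a$, or $p_{i,j}=F_j(u_i)$ for all $i$. Suppose these unknown functions extend holomorphically, with a common bound, to a fixed complex neighborhood of $[-1,1]^k$. Then Assumption 3 holds with $r=O(\log^kN)$. Condition (C1) can be met whenever $M/(D+1)$ exceeds a power of $\log N$ that depends only on $k$.*

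This covers logistic and probit assignment with bounded factors and loadings, combined with arbitrary mean outcomes. Both corollaries are proved in Appendix E.

## 5. Limits for a Prespecified Outcome

Assumption 3 allows a factor to affect a single outcome, whose effect is then unidentified. One might hope that excluding such factors would remove the exceptions in Theorem 2. It does not.

Call a matrix *incoherent* if its rows lie in a subspace of dimension at most two whose projection matrix has all diagonal entries at most $4/M$. Consider models that satisfy Assumptions 1 to 3 with $\lambda=1/4$, $D=0$ and $r=2$, and in which all $\sigma^{(a)}_{i,j}\ge1/2$. Let $\mathcal M_{\rm O}$ contain those in which every outcome satisfies (O) and $\Theta^{(0)},\Theta^{(1)}$ are incoherent. Let $\mathcal M_{\rm A}$ contain those in which every outcome satisfies (A) and $P$ is incoherent.

**Theorem 3 (Exceptional Outcomes Are Unavoidable).** *There is a universal $c>0$ such that, for $4\le M\le cN$, each $\mathcal M\in\{\mathcal M_{\rm O},\mathcal M_{\rm A}\}$, and every estimator $\widehat t$,*
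$$\sup_{\mathcal M}\ \mathbb P\Big(|\widehat t-\mathrm{ATE}_1|\ge c\,(NM)^{-1/4}\Big)\ge\frac14.$$

The proof is in Appendix F. When $M=o(N)$, no estimator attains the parametric rate for every outcome, even if the analyst knows which model is correct. With polylogarithmic $M$ satisfying (C1), almost all effects are estimable at rate $N^{-1/2}$. Yet the worst-case error for a given outcome is at least $N^{-1/4}$, up to logarithms.

## 6. Conclusion

With many outcomes, latent confounders can replace observed covariates in doubly robust inference. One correct model per outcome yields Gaussian inference at the parametric rate for almost all outcomes, and Theorem 3 shows that "almost" cannot be dropped.

Two limitations remain. The procedure does not report which outcomes are exceptional. In addition, the search in (3) has size $\exp(O(rL\log N))$, which is quasi-polynomial in $N$ when $r$ and $L$ are polylogarithmic. We do not know whether the same guarantee can be attained in polynomial time.

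# Appendices

## A. Supporting Concentration Results

**Lemma 1 (Hoeffding's inequality).** *If the variables $X_k$ are independent and $|X_k|\le c_k$, then $\sum_k(X_k-\mathbb EX_k)\le(2t\sum_kc_k^2)^{1/2}$ with probability at least $1-e^{-t}$.*

**Lemma 2 (Matrix Chernoff bound: Theorem 1.1 of Tropp, 2012).** *Let $X_k$ be independent positive semidefinite $d\times d$ matrices with $\|X_k\|_{\rm op}\le\ell$ and $\sum_k\mathbb EX_k\succeq\pi\,\mathrm{Id}$, where $\pi>0$. Then $\sum_kX_k\succeq(\pi/2)\mathrm{Id}$ with probability at least $1-de^{-\pi/(8\ell)}$.*

**Lemma 3 (Deviations over a nuclear norm ball).** *Let $L\le N$. Let $\epsilon_{i,j}$, for $i\in[N]$ and $j\in[L]$, be independent and centered, with $|\epsilon_{i,j}|\le1$. Let $\Psi$ be $1$-Lipschitz with $\Psi(0)=0$. For $R>0$, with probability at least $1-e^{-N}$,*
$$\sup_{\|X\|_\bullet\le R}\frac1{NL}\Big|\sum_{i,j}\epsilon_{i,j}\Psi(x_{i,j})\Big|\le\frac{CR}{\sqrt L}.$$

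*Proof.* Let $E$ be a matrix of independent random signs, so that $\mathbb E\|E\|_{\rm op}\le C\sqrt N$ (Vershynin, 2018, Theorem 4.4.5). By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), the supremum has mean at most
$$\frac{C}{NL}\,\mathbb E\sup_{\|X\|_\bullet\le R}|\langle E,X\rangle|=\frac{CR\,\mathbb E\|E\|_{\rm op}}{\sqrt{NL}}\le \frac{CR}{\sqrt L}.$$
The supremum is a convex function of $\epsilon$ with Euclidean Lipschitz constant at most $R/\sqrt{NL}$. A convex $1$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). Take $t=\sqrt{8N}$. ∎

## B. Proof of Theorem 1: Finite Sample Guarantees for SDR

Fix an arm and a batch with no adjacent outcomes. Work on the event of Proposition 1, and write $\Delta$ for the bound there. By the triangle inequality, the criterion in (3) is at most $2\Delta$ at $v^*$, and hence also at $\widehat v$. Since $\widehat\mu(\widehat v,v^*)=\widehat\mu(v^*,\widehat v)$,
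$$\mathrm{dist}\big(\widehat\mu(\widehat v,\widehat v),\mu+\xi\big)\le\mathrm{dist}\big(\widehat\mu(\widehat v,\widehat v),\widehat\mu(\widehat v,v^*)\big)+\mathrm{dist}\big(\widehat\mu(v^*,\widehat v),\mu+\xi\big)\le3\Delta.$$
Combining the two arms gives, for such a batch,
$$\mathbb E\,\mathrm{dist}\big(\widehat{\mathrm{ATE}},\ \mathrm{ATE}+Z/\sqrt N\big)\le6\Delta+8/N.\tag{5}$$

Now draw the target outcome uniformly from $[M]$. Its batch is a uniformly random $L$-tuple of distinct outcomes, and its position is uniform and independent of that tuple. The left side of (4) therefore equals the left side of (5) averaged over batches. A batch contains an adjacent pair with probability at most $\binom L2D/(M-1)\le DL^2/M$. Since $\mathrm{dist}\le1$, this proves (4). ∎

## C. Proof of Proposition 1: Superfluous Factors Are Uniformly Harmless

We treat arm $1$ and drop the superscript. Arm $0$ is identical, because (A) also holds for $\mathbf 1-P$. Within the batch, all entries are independent.

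Since $\mathrm{dist}\le1$, we may assume $\kappa^3L^{-1/8}\le c_0$ for a small constant $c_0$ that depends on $\lambda$. Then
$$L\ge c_0^{-8}\kappa^{24}\qquad\text{and}\qquad N\ge L^4.$$
We use these inequalities without comment. In particular, $L$ and $N$ exceed any required constant. Put $\delta_0=r^{1/4}L^{-1/8}=\delta/(\log N)^{1/4}$. Let $S_{\rm O}$ and $S_{\rm A}$ be the sets of outcomes in the batch that satisfy (O) and (A).

**The candidate $v^*$.** Let $B=(b_{i,j})$ have columns $\Theta_{\cdot,j}$ for $j\in S_{\rm O}$ and $P_{\cdot,j}$ for $j\notin S_{\rm O}$. By Assumption 3, $B$ is entrywise within $1/N$ of a matrix $B'$ of rank at most $r$.

Take $r$ orthonormal vectors whose span contains the rows of $B'$. Round their coordinates toward zero to $N^{-2}\mathbb Z$, and let $\mathcal V^*$ be the span of the rounded vectors. The coefficients of a row of $B'$ have $\ell_1$ norm at most $2\sqrt{rL}\le N$. Hence
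$$\text{every row of $B$ is within $2/N$ of $\mathcal V^*$ in the maximum norm.}\tag{6}$$
Set $v^*=(\mathcal V^*,S_{\rm O})$.

### C.1. The pilot estimates

**Lemma 4.** *With probability at least $1-1/N$, for every fold $f$, each of*
$$\|\mathbf 1-P\odot\gamma\|^{\rm op}_{f,[L]},\qquad \|m-\Theta\|_{f,S_{\rm O}},\qquad \|\mathbf 1-P\odot\gamma\|_{f,S_{\rm A}},\qquad \|(m-\Theta)\oslash P\|^{\rm op}_{f,S_{\rm A}}$$
*is at most $C\delta_0$.*

*Proof.* Fix $f$ and put $\tau=L^{-1/4}$. We analyze the two instances of (1) together.

- For $\gamma^f$, take $X^*=-P$, $\ \omega'=\mathbf 1_f\odot P$ and $S=S_{\rm A}$.
- For $m^f$, condition on the set $\mathcal F_{f_1}$ and the treatments in it. This fixes $\gamma^f$ and leaves the other entries independently and uniformly assigned to the other folds. Take $X^*=\Theta$, $\ \omega'=\mathbf 1_f\odot P\odot\gamma^f\odot\gamma^f$ and $S=S_{\rm O}$.

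In both cases, the variables $\omega_{i,j}-\omega'_{i,j}$ are independent, centered and bounded by $C$. So are the variables $\zeta_{i,j}-\omega'_{i,j}\psi(x^*_{i,j})$. Also, $\omega'_{i,j}\mathrm{Lip}(\psi)\le\lambda^{-2}$ everywhere, and $\omega'_{i,j}\ge\lambda$ on $\mathcal F_f$. Define
$$\mathcal R(X)=\frac1{NL}\sum_{i,j}\omega'_{i,j}\big\{\Psi(x_{i,j})-\Psi(x^*_{i,j})-\psi(x^*_{i,j})(x_{i,j}-x^*_{i,j})\big\}.$$
Because $\psi$ is nondecreasing and Lipschitz, the term in braces lies between
$$\frac{(\psi(x_{i,j})-\psi(x^*_{i,j}))^2}{2\,\mathrm{Lip}(\psi)}\qquad\text{and}\qquad\frac{\mathrm{Lip}(\psi)}2(x_{i,j}-x^*_{i,j})^2.\tag{7}$$

Apply Lemma 3 twice, noting that $|\psi|\le1/\lambda$. With probability at least $1-2e^{-N}$, the unpenalized loss in (1) is within $C\tau$ of $\mathcal R(X)-\mathcal R(0)$ on the whole feasible set. On that event,
$$\mathcal R(\widehat X)+\tau\|\widehat X\|_\bullet\le\mathcal R(X)+\tau\|X\|_\bullet+C\tau\quad\text{for all feasible }X.\tag{8}$$
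We make three choices of $X$.

First, $X=0$ gives $\tau\|\widehat X\|_\bullet\le\lambda^{-2}/2+C\tau\le3\lambda^{-2}/4$. Thus every $X$ with $\|X\|_\bullet\le\|\widehat X\|_\bullet+2\sqrt r$ is feasible.

Second, let $\nabla=\omega'\odot(\psi(\widehat X)-\psi(X^*))$ have leading singular vectors $u_1,u_2$, and take $X=\widehat X-\sqrt{\tau NL}\,u_1u_2^\top$. The penalty rises by at most $\tau^{3/2}$, and
$$\mathcal R(X)\le\mathcal R(\widehat X)-\sqrt\tau\,\frac{\|\nabla\|_{\rm op}}{\sqrt{NL}}+\frac{\tau}{2\lambda^2}.$$
By (8),
$$\|\nabla\|_{\rm op}/\sqrt{NL}\le C\sqrt\tau\le C\delta_0.\tag{9}$$

Third, replace the columns of $\widehat X$ in $S$ by a matrix of rank at most $r$ that is within $1/N$ of $X^*$ on those columns. Setting columns to zero does not increase the nuclear norm, so $\|\cdot\|_\bullet$ rises by at most $2\sqrt r$. The terms of $\mathcal R$ outside $S$ cancel in (8), and (7) gives
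$$\|\psi(\widehat X)-\psi(X^*)\|_{f,S}^2\le C(N^{-2}+\tau\sqrt r)\le C\delta_0^2.\tag{10}$$

For $\gamma^f$, (9) and (10) give the first and third claims. For $m^f$, (10) is the second claim, and (9) bounds $\|P\odot\gamma\odot\gamma\odot(m-\Theta)\|^{\rm op}_{f,[L]}$. Entrywise, $|p\gamma^2-1/p|\le C|1-p\gamma|$, so the third claim now gives the fourth. The total failure probability is at most $4Ke^{-N}\le1/N$. ∎

### C.2. The row regressions

Put
$$\pi=\lambda/K,\qquad \rho^2=32\kappa/\pi,\qquad \beta=6\sqrt L/N.$$
Then $r\rho^2\le C\kappa^2$. The next lemma replaces incoherence: every subspace is well behaved outside a few coordinates. The deletion step is a form of outlier removal (compare Dunagan and Vempala, 2004).

**Lemma 5.** *Let $\mathcal W\supseteq\mathcal V^*$ have dimension $d\le2r$, and let $Q\subseteq[L]$. There are a set $G\subseteq Q$, vectors $x_j\in\mathbb R^d$ for $j\in G$, and a class of "regular" subsets of $Q$, all determined by $(\mathcal W,Q)$, with the following properties.*

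*(a) $|Q\setminus G|\le C\kappa^3$ and $\sum_{j\in G}x_jx_j^\top\preceq\mathrm{Id}$.*

*(b) A set $I$ that includes each element of $Q$ independently, with probability at least $\pi$, is regular with probability at least $1-2rN^{-4}$.*

*(c) Fix a unit $i$ and a regular set $I$. Let $z_k\in[-1,1]$, for $k\in I$, be independent with means $b_{i,k}$, and put $\widehat z=\texttt{Fit}(\mathcal W,I,z)$. There is a centered random vector $u$, a function of $z$, with $\mathbb P(\|u\|_2>\rho)\le4rN^{-4}$ and*
$$|\widehat z_j-b_{i,j}-x_j^\top u|\le\beta\qquad\text{for all }j\in G.$$
*If $\|u\|_2\le\rho$, then $\max_{j\in G}|\widehat z_j-b_{i,j}|\le\lambda/2$ and $\sum_{j\in G}(\widehat z_j-b_{i,j})^2\le4\rho^2$.*

*(d) In (c), if $j\in G$ and an interval $J$ contains $[b_{i,j}-\lambda/2,\,b_{i,j}+\lambda/2]$, then $|\mathbb E\,\mathrm{Proj}_J(\widehat z_j)-b_{i,j}|\le2\beta$.*

*Proof.* Let the columns of $W\in\mathbb R^{L\times d}$ be an orthonormal basis of $\mathcal W$. Write $w_k^\top$ for its rows and $W_I$ for the submatrix with rows in $I$. Put $H_I=W_I^\top W_I+N^{-2}\mathrm{Id}$ and $\ell=\lambda^2/(16\rho^2)$.

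(a) Start from $G=Q$. While some $j\in G$ has $w_j^\top H_G^{-1}w_j>\ell$, delete it. Each deletion multiplies $\det H_G$ by $1-w_j^\top H_G^{-1}w_j\le e^{-\ell}$. The determinant stays between $N^{-2d}$ and $(1+N^{-2})^d$. There are therefore at most $d\log(1+N^2)/\ell\le C\kappa^3$ deletions. For the final $G$, set $x_j=H_G^{-1/2}w_j$. Then $\|x_j\|_2^2\le\ell$ and
$$\sum_{j\in G}x_jx_j^\top+N^{-2}H_G^{-1}=\mathrm{Id}.$$

(b) Call $I$ regular if $H_I\succeq(\pi/2)H_G$. We have
$$H_G^{-1/2}H_IH_G^{-1/2}\succeq\sum_{k\in G}1\{k\in I\}\,x_kx_k^\top+N^{-2}H_G^{-1}.$$
The right side has mean at least $\pi\,\mathrm{Id}$. Split its deterministic term into equal pieces of norm at most $\ell$ and apply Lemma 2. The claim follows because $\pi/(8\ell)\ge4\log N$.

(c) The fit is $\widehat z=WH_I^{-1}W_I^\top z_I$. Set
$$u=H_G^{1/2}H_I^{-1}W_I^\top(z_I-\mathbb Ez_I),$$
so that $\widehat z_j-\mathbb E\widehat z_j=x_j^\top u$. By regularity, the matrix multiplying $z_I-\mathbb Ez_I$ has squared operator norm at most $2/\pi$. By Lemma 1, each coordinate of $u$ exceeds $(16\log N/\pi)^{1/2}$ in absolute value with probability at most $2N^{-4}$. This gives the tail bound.

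By (6), row $i$ of $B$ equals $W\alpha+e$, with $\|e\|_\infty\le2/N$ and $\|\alpha\|_2\le2\sqrt L$. Thus
$$\mathbb E\widehat z_j-b_{i,j}=w_j^\top H_I^{-1}\big(W_I^\top e_I-N^{-2}\alpha\big)-e_j.$$
For $j\in G$, we have $\|H_I^{-1/2}w_j\|_2^2\le2\ell/\pi\le1$. Also, $\|H_I^{-1/2}W_I^\top\|_{\rm op}\le1$ and $\|H_I^{-1/2}\|_{\rm op}\le N$. The bias is therefore at most $4\sqrt L/N+2/N\le\beta$ in absolute value. The last two claims follow from $\sqrt\ell\rho=\lambda/4$ and part (a).

(d) The same norm bounds give $|\widehat z_j-b_{i,j}|\le3\sqrt L$ for every $z$. The projection changes $\widehat z_j$ by at most this amount, and only when $\|u\|_2>\rho$. It thus changes the mean by at most $12r\sqrt LN^{-4}\le\beta$. ∎

### C.3. Completing the proof

A *configuration* consists of a candidate $v$, a nonempty group $Q$ of the pair $(v^*,v)$, and a fold $f$. There are at most $(2N^2+1)^{rL}2^L\cdot4K\le N^{4rL}$ configurations. Each has $\mathcal W\supseteq\mathcal V^*$, so Lemma 5 supplies $G$ and $(x_j)$, which do not depend on $f$. There are two types.

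- *Type O:* $Q\subseteq S_{\rm O}$. The *relevant fit* is $\widetilde h$.
- *Type A:* $Q\subseteq[L]\setminus S_{\rm O}\subseteq S_{\rm A}$. The *relevant fits* are $\widehat p^{[0]},\dots,\widehat p^{[T]}$.

Lemma 5 applies to every relevant fit. For type O, this uses positivity in part (b) and Assumption 2(a) in part (c). Note also that all entries of $m,\gamma,g,\widetilde h,\widetilde q$ are bounded by $C$.

**Step 1: Few units are bad.** In a given configuration, call a unit *good* if each of its relevant fits has a regular index set and $\|u\|_2\le\rho$. For a good unit, the projections in the relevant fits are inactive on $G$.

Units are bad independently, each with probability at most $6rKN^{-4}\le N^{-2}$. The probability of $5rL$ or more bad units is at most $N^{5rL}N^{-10rL}$. Hence, with probability at least $1-1/N$, every configuration has at most $5rL$ bad units. Let $\mathcal E$ be the intersection of this event with that of Lemma 4.

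**Step 2: The correct model is retained.** On $\mathcal E$, every relevant fit $\widehat B$ satisfies
$$\|\widehat B-B\|_{f,Q}^2\le\frac{4N\rho^2+CN\kappa^3+CrL^2}{NL}\le\delta_0^2.$$
The three terms come from good units on $G$, columns outside $G$, and bad units.

For type O, Lemma 4 gives $\|\widetilde h-m\|_{f,Q}\le C\delta_0$. For type A, the entrywise bound $|\widetilde q-\gamma|\le C|1-p\gamma|+C|\widehat p^{[0]}-p|$ gives $\|\widetilde q-\gamma\|_{f,Q}\le C\delta_0$. Since $C\delta_0\le\delta$,
$$\text{on }\mathcal E,\quad h=\widetilde h\ \text{ for type O}\quad\text{and}\quad q=\widetilde q\ \text{ for type A}.\tag{11}$$

**Step 3: Decomposition.** From (2), $\widehat\mu_j(v^*,v)-\mu_j-\xi_j=N^{-1}\sum_i(R_{i,j}+R'_{i,j})$, where, omitting indices,
$$R=(q-\gamma)(ay-p\theta)-(qh-\gamma m)(a-p),\qquad R'=(1-pq)(h-\theta).$$
Fix a configuration and signs $s\in\{-1,1\}^G$, and let $G_i=\{j\in G:(i,j)\in\mathcal F_f\}$. There are at most $N^{5rL}$ choices of configuration and signs. For each choice we apply Lemma 1 twice, conditionally, with $t=6\kappa L$. Since $e^{-t}=N^{-6rL}$, all the resulting bounds hold together with probability at least $1-2/N$.

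For the first application, condition on the folds and on the data outside $\mathcal F_f$. This fixes $h,q,m,\gamma$ on $\mathcal F_f$. The variables $R_{i,j}$ on that fold are then independent, centered, and bounded by $C(|q_{i,j}-\gamma_{i,j}|+|h_{i,j}-m_{i,j}|)$. The third step of Section 3.2 guarantees that $\|q-\gamma\|_{f,Q}$ and $\|h-m\|_{f,Q}$ are at most $\delta$. Therefore
$$\sum_i\sum_{j\in G_i}s_jR_{i,j}\le C\delta\sqrt{NL}\sqrt{\kappa L}.\tag{12}$$

**Step 4: The product term.** Let $\Lambda_i$ be the sum $\sum_{j\in G_i}s_jR'_{i,j}$, with $h$ replaced by $\widetilde h$ for type O and with $q$ replaced by $\widetilde q$ for type A. By (11), the replacement changes nothing on $\mathcal E$. Define a $\sigma$-field $\mathcal G$ and a matrix $\Xi$ as follows.

- *Type O.* $\mathcal G$ is generated by the folds, all treatments, and the outcomes outside $\mathcal F_{f_3}$. Put $\Xi=(\mathbf 1-P\odot q)[f,Q]$.
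- *Type A.* $\mathcal G$ is generated by the folds and the data outside $\mathcal F_{f_4}\cup\dots\cup\mathcal F_{f_{4+T}}$. Put $\Xi=((h-\Theta)\oslash P)[f,Q]$.

In each case, $\Xi$, the pilots on $\mathcal F_f$, and the relevant index sets are $\mathcal G$-measurable. Given $\mathcal G$, the variables $\Lambda_i1\{i\text{ good}\}$ are independent. Lemma 4, together with $\|q-\gamma\|_{f,Q}\le\delta$ and $\|h-m\|_{f,Q}\le\delta$, gives
$$\|\Xi\|_{\rm op}\le C\delta\sqrt{NL}\quad\text{on }\mathcal E.\tag{13}$$
This bound is what takes the place of consistency of the second model.

We claim that
$$\big|\mathbb E[\Lambda_i1\{i\text{ good}\}\mid\mathcal G]\big|\le CL\beta\tag{14}$$
and
$$|\Lambda_i|\,1\{i\text{ good}\}\le c_i:=\rho\,\Big\|\sum_{j\in G}s_j\Xi_{i,j}x_j\Big\|_2+C\rho\,n_i+C\rho^2.\tag{15}$$
Here $n_i=0$ for type O, and $n_i=\{\sum_{j\in G_i}(1-p_{i,j}\gamma_{i,j})^2\}^{1/2}$ for type A.

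Both claims are trivial if a relevant index set of unit $i$ is not regular. Otherwise, the unit is bad with conditional probability at most $N^{-2}$, and $|\Lambda_i|\le CL$. For (14), it then suffices to bound $\mathbb E[\Lambda_i\mid\mathcal G]$.

For type O, $\Lambda_i=\sum_{j\in G_i}s_j\Xi_{i,j}(\widetilde h_{i,j}-\theta_{i,j})$. Lemma 5(d) gives (14). Lemma 5(c) gives (15), since $L\beta\le\rho^2$.

For type A, omit indices and write
$$e_1=1-p\gamma,\qquad e_2=1-pg,\qquad e_3=\widehat p^{[0]}-p.$$
Expanding the definition of $\widetilde q$ gives the identity
$$1-p\widetilde q=e_1e_2+(1-e_1)(1-e_2)\,e_3/p.\tag{16}$$
View $g$ as a function of $(\widehat p^{[1]},\dots,\widehat p^{[T]})\in[\lambda/2,1]^T$. Its $t$-th partial derivative is at most $(2/\lambda)(1-\lambda/2)^{t-1}$ in absolute value. When all arguments equal $p$, we have $e_2=(1-p)^{T+1}\le1/N$. Hence
$$|e_2|\le\frac1N+C\sum_{t=1}^T(1-\lambda/2)^{t-1}\big|\widehat p^{[t]}-p\big|.\tag{17}$$

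Given $\mathcal G$, the fits $\widehat p^{[0]},\dots,\widehat p^{[T]}$ are independent, and $g$ is affine in each argument. The conditional mean of $g$ is thus its value at the conditional means of the fits. By (17) and Lemma 5(d), the conditional means of $e_2$ and $e_3$ are at most $C\beta$ in absolute value. These two variables are conditionally independent and $e_1$ is fixed, so (16) proves (14).

Identity (16) also gives
$$\big|1-p\widetilde q-e_3/p\big|\le C\big(|e_1e_2|+|e_1e_3|+|e_2e_3|\big).$$
For a good unit, Lemma 5(c) and (17) show that $e_2$ and $e_3$ have Euclidean norm at most $C\rho$ over $j\in G_i$. By the Cauchy–Schwarz inequality, the three products contribute at most $C\rho n_i+C\rho^2$ to $|\Lambda_i|$. What remains is $\sum_{j\in G_i}s_j\Xi_{i,j}(\widehat p^{[0]}_{i,j}-p_{i,j})$, which Lemma 5(c) bounds as for type O. This proves (15).

Let $X_s$ be the $L\times d$ matrix with rows $s_jx_j^\top$ for $j\in G$ and zero rows elsewhere. Lemma 5(a) gives $\|X_s\|_{\rm F}^2\le2r$, so
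$$\sum_i\Big\|\sum_{j\in G}s_j\Xi_{i,j}x_j\Big\|_2^2=\|\Xi X_s\|_{\rm F}^2\le2r\|\Xi\|_{\rm op}^2.$$
On $\mathcal E$, Lemma 4 gives $\sum_in_i^2\le\delta^2NL$. Together with (13) and $\rho^2\le\delta^2L$, this yields
$$\sum_ic_i^2\le Cr\rho^2\delta^2NL\le C\kappa^2\delta^2NL.$$
The $c_i$ are $\mathcal G$-measurable. Apply Lemma 1 conditionally on $\mathcal G$ and add the contribution of the bad units. On $\mathcal E$, we obtain
$$\sum_i\sum_{j\in G_i}s_jR'_{i,j}\le CNL\beta+C\kappa\delta\sqrt{NL}\sqrt{\kappa L}+CrL^2\le C\kappa^{3/2}\delta L\sqrt N.\tag{18}$$

**Step 5: Conclusion.** With probability at least $1-4/N$, (12) and (18) hold for all configurations and all signs. Maximizing over signs and summing over the $K$ folds gives, for every $v$ and each of its groups,
$$\frac1L\sum_{j\in G}\sqrt N\,\big|\widehat\mu_j(v^*,v)-\mu_j-\xi_j\big|\le CK\kappa^{3/2}\delta\le C\kappa^3L^{-1/8}.$$
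The columns in $Q\setminus G$ add at most $C\kappa^3/L$ to the distance. There are at most four groups, so the proposition follows. ∎

## D. Proof of Theorem 2: Asymptotic Normality for SDR

Write $p^{(1)}=p$ and $p^{(0)}=1-p$. For $j\in[M]$, let $V_j$ be the sum of the following four bounded variables:

- the truncated remainder in (4);
- the indicator that the batch of $j$ contains an adjacent pair;
- $1\{j\text{ satisfies (O)}\}\,N^{-1}\sum_{a,i}(m^{(a)}_{i,j}-\theta^{(a)}_{i,j})^2$;
- $1\{j\text{ satisfies (A)}\}\,N^{-1}\sum_{a,i}(1-p^{(a)}_{i,j}\gamma^{(a)}_{i,j})^2$.

By Theorem 1, Lemma 4 and the averaging argument of Appendix B, for large $N$,
$$\frac1M\sum_j\mathbb EV_j\le\epsilon_N:=C\big(\kappa^3L^{-1/8}+DL^2/M+K\delta_0^2\big)\longrightarrow0.$$
Let $\mathcal J_N=\{j:\mathbb EV_j\le\sqrt{\epsilon_N}\}$. By Markov's inequality, $|\mathcal J_N|/M\ge1-\sqrt{\epsilon_N}$. Along any sequence $j\in\mathcal J_N$, all four variables are $o_p(1)$. It therefore suffices to study $Z_j$ on batches with no adjacent pair.

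(a) The scores $\varphi_{i,j}$ are bounded by $C$. Conditioning on $a_{i,j}$ and using $\gamma^{(a)}_{i,j}\ge1$ gives $\mathrm{Var}_\circ(\varphi_{i,j})\ge\underline\sigma^2$. This proves the bounds on $\widetilde\sigma_j$.

Split the sum defining $Z_j$ into its parts over $\mathcal F_1$, $\mathcal F_2$ and $\bigcup_{f\ge3}\mathcal F_f$. On each of these three sets, the pilots depend only on the folds and on data outside the set. For the third set, this holds because $(f_1,f_2)=(1,2)$ for all $f\ge3$. Each part is thus conditionally a sum of independent, centered, bounded variables.

The first two parts have second moments at most $C/K\to0$. The third has conditional variance $\widetilde\sigma_j^2-O_p(1/K)$. The Berry–Esseen inequality, applied conditionally to the third part, gives $Z_j/\widetilde\sigma_j\xrightarrow{d}\mathcal N(0,1)$. This proves (a).

(b) Chebyshev's inequality, applied conditionally on each of the same three sets, gives
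$$\widehat\sigma_j^2=\widetilde\sigma_j^2+\frac1N\sum_i(\mathbb E_\circ\varphi_{i,j})^2+O_p(N^{-1/2}).\tag{19}$$
Hence $\widehat\sigma_j/\widetilde\sigma_j\ge1-o_p(1)$, and (b) follows from (a).

(c) We have $\mathbb E_\circ\varphi^{(a)}_{i,j}=p^{(a)}_{i,j}\gamma^{(a)}_{i,j}(\theta^{(a)}_{i,j}-m^{(a)}_{i,j})$. Under (O), the middle term on the right of (19) is at most $CV_j=o_p(1)$.

(d) We have
$$\mathbb E_\circ\varphi_{i,j}^2=\sum_ap^{(a)}_{i,j}(\gamma^{(a)}_{i,j})^2\big\{(\sigma^{(a)}_{i,j})^2+(\theta^{(a)}_{i,j}-m^{(a)}_{i,j})^2\big\}.$$
Under both (O) and (A), the Cauchy–Schwarz inequality gives $|\widetilde\sigma_j^2-\overline\sigma_j^2|\le C\sqrt{V_j}=o_p(1)$. ∎

## E. Proofs of Corollaries 1 and 2

**Corollary 1.** Theorem 2 applies along every sequence of models. Hence the conditional coverage, averaged over $j$, is at least $1-\alpha-o(1)$ uniformly over the models allowed. Take expectations. Batches are drawn and ordered uniformly, so exchangeability makes the unconditional coverage the same for all $j$. ∎

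**Corollary 2.** The neighborhood contains a product of closed Bernstein ellipses with a common parameter $\varrho>1$. By Cauchy's estimates, the Chebyshev coefficient of multidegree $(n_1,\dots,n_k)$ is $O(\varrho^{-n_1-\dots-n_k})$, uniformly over the functions. Truncating at degree $O(\log N)$ in each variable leaves a uniform error of at most $1/N$.

Let $\mathcal U$ consist of the vectors $(F(u_1),\dots,F(u_N))$, where $F$ ranges over polynomials of those degrees. Its dimension is $O(\log^kN)$. Take $L=\lceil\kappa^{25}\rceil$, which is at most $N^{1/4}$ for large $N$. Then (C1) holds if $M/(D+1)\ge\kappa^{51}$. ∎

## F. Proof of Theorem 3: Exceptional Outcomes Are Unavoidable

Constants in this appendix are universal. Let $\tau=c_1(NM)^{-1/4}$ with $c_1\le1/8$. Draw independent random signs $s,u_1,\dots,u_N$. Set $w_1=s$ and $w_k=(-1)^k$ for $k\ge2$. Potential outcomes take values in $\{-1,1\}$, all noise variables are independent, and $\Theta^{(0)}=0$.

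For $\mathcal M_{\rm O}$, take
$$\theta^{(1)}_{i,k}=\tau w_k\big(u_i-\tfrac12\big)\ \text{ for all }k,\qquad p_{i,1}=\tfrac12+\tfrac{u_i}4,\qquad p_{i,k}=\tfrac12\ \text{ for }k\ge2.$$
For $\mathcal M_{\rm A}$, take
$$p_{i,k}=\tfrac12+\tau u_iw_k\ \text{ for all }k,\qquad \theta^{(1)}_{i,1}=\frac{u_i}{8p_{i,1}},\qquad \theta^{(1)}_{i,k}=0\ \text{ for }k\ge2.$$
Assumption 3 holds with $\mathcal U=\mathrm{span}\{\mathbf 1,u\}$. The rows of the structured matrix lie in $\mathrm{span}\{\mathbf 1,w\}$. Each sign occurs at least $M/4$ times in $w$, so that matrix is incoherent. All $p_{i,k}$ lie in $[1/4,3/4]$, and all $|\theta^{(1)}_{i,k}|\le1/3$. Every realization thus belongs to the stated class, and each of the four values of $(a_{i,k},y_{i,k})$ has probability at least $1/16$.

**The data reveal little about $s$.** Given $s$, the rows are independent and identically distributed. In the first construction, $p_{i,1}\theta^{(1)}_{i,1}=3\tau su_i/8$. In the second, $p_{i,1}\theta^{(1)}_{i,1}=u_i/8$. In both, given $s$ and $u_i=u$, the first entry $o=(a_{i,1},y_{i,1})$ therefore has a probability function of the form
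$$\pi_0(o\mid u)+s\tau u\,\pi_1(o),\qquad|\pi_1|\le1.$$
The remaining entries $z$ have a product law $\nu_u$ that does not depend on $s$. Put $\overline\nu=(\nu_1+\nu_{-1})/2$. The law $\mathbb Q_s$ of a row satisfies
$$\mathbb Q_s(o,z)\ge\overline\nu(z)/16,\qquad \mathbb Q_1(o,z)-\mathbb Q_{-1}(o,z)=\tau\pi_1(o)\{\nu_1(z)-\nu_{-1}(z)\}.$$
Consequently,
$$\chi^2(\mathbb Q_1\,\|\,\mathbb Q_{-1})\le C\tau^2\sum_z\frac{(\nu_1-\nu_{-1})^2}{\overline\nu}\le C\tau^2\sum_z\big(\sqrt{\nu_1}-\sqrt{\nu_{-1}}\big)^2\le CM\tau^4.$$
The last step uses subadditivity of the squared Hellinger distance over the $M-1$ entries, each of which contributes $O(\tau^2)$. The Kullback–Leibler divergence between the two laws of the full data is thus at most $CNM\tau^4=Cc_1^4$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/4$. Every guess of $s$ is then wrong with probability at least $3/8$.

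**The treatment effect reveals $s$.** Let $\overline u=N^{-1}\sum_iu_i$. In the two constructions, $\mathrm{ATE}_1$ equals
$$s\tau\big(\overline u-\tfrac12\big)\qquad\text{and}\qquad\frac{\overline u/2-s\tau}{2-8\tau^2},$$
respectively. If $|\overline u|\le\tau$, then $-s\,\mathrm{ATE}_1\ge\tau/4$ in both. By Chebyshev's inequality, $\mathbb P(|\overline u|>\tau)\le c_1^{-2}\sqrt{M/N}$, which is at most $1/8$ when $c$ is small.

If $|\overline u|\le\tau$ and $|\widehat t-\mathrm{ATE}_1|<\tau/4$, then $-\mathrm{sign}(\widehat t\,)=s$. Hence, under the prior,
$$\mathbb P\big(|\widehat t-\mathrm{ATE}_1|\ge\tau/4\big)\ge\tfrac38-\tfrac18=\tfrac14.$$
The same bound holds for some realization of the prior. Taking $c\le c_1/4$ completes the proof. ∎
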